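\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{On a square-root law for preconditioned random walk Metropolis--Hastings estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
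For a strongly log-concave target on $\R^d$ with condition number $\kappa$, the known bound on the autocorrelation time of the random walk Metropolis--Hastings (MH) algorithm is of order $d\kappa$, and in general no linear change of variables reduces $\kappa$. We show that preconditioning with the covariance of the target nevertheless replaces $\kappa$ by $\sqrt\kappa$. For $\kappa\le d^2$, a warm start and integrands with a finite fourth moment, the average of $n$ steps has mean squared error at most $d\sqrt\kappa/n$, up to logarithmic factors. For the Metropolis-adjusted Langevin algorithm we obtain $\sqrt d\,\kappa^{3/4}/n$. The reason is that the trace $J$ of the Fisher information in whitened coordinates is $\mathcal O(d\sqrt\kappa\log(d\kappa))$. We also prove a converse for individual targets. Suppose that $J$ exceeds $\kappa$ by a logarithmic factor and that $\log n$ is small compared with $d^{1/9}$. Then, up to logarithmic factors, $J/n$ is the smallest worst-case mean squared error for bounded integrands that can be obtained from a stationary random walk MH run, whatever the Gaussian proposal and however the rejected states are recycled.
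\end{abstract}

\section{Introduction}

\emph{Motivation.}
Let $\mu$ be a probability measure on $\R^d$ whose Lebesgue density is proportional to $\rho=e^{-V}$, and suppose that $\E_\mu(f)=\int f\,\d\mu$ has to be computed from values of $\rho$ and $f$. In the state $X_k$, the random walk Metropolis--Hastings (MH) algorithm proposes $Y_k\sim\mathcal N(X_k,s^2C)$ and then accepts or rejects. The usual estimator is the path average
\[
 S_n(f)=\frac1n\sum_{k=1}^n f(X_k).
\]
There are two ways to reduce the loss caused by autocorrelation. One can calibrate the stepsize $s$ and the matrix $C$, and one can replace $S_n$ by an estimator which also uses the rejected proposals. Rudolf and Sprungk \cite{RS20} analyze such an estimator, the MH importance sampling estimator $A_n$, and derive a rule for its stepsize. Its asymptotic variance contains no correlation term. In their probit regression experiment it beats $S_n$ up to dimension five and loses from dimension six on. This raises the question of how small the error can be in high dimension if the proposal and the estimator are both chosen optimally.

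If $mI\preceq\nabla^2V\preceq LI$, then the known variance bound for $S_n$ is of order $d\kappa/n$, where $\kappa=L/m$ is the condition number \cite{ALPW24}. The matrix $C$ is commonly justified as a means of lowering $\kappa$. However, there are targets whose condition number is not lowered by any linear map, see \cite{HL25} and Example~\ref{ex:cube}. We show that a suitable $C$ gives a polynomially better bound even for such targets.

\emph{Main Result.}
Let $\Sigma$ be the covariance matrix of $\mu$. We assume that $V\in C^2(\R^d)$ and $0\preceq\nabla^2V\preceq\kappa\Sigma^{-1}$. This holds in particular for strongly log-concave targets with condition number $\kappa$. The central quantity is
\begin{equation}\label{eq:J}
 J:=\E_\mu\big(\nabla V^\top\Sigma\,\nabla V\big),
\end{equation}
the trace of the Fisher information in whitened coordinates. Integration by parts gives $d\le J\le d\kappa$. With $\ell:=\log(nd)$ we prove the following.
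\begin{itemize}
\item Theorem~\ref{thm:sqrt}: A square-root bound, $J=\mathcal O(d\sqrt\kappa\log(d\kappa))$. It is sharp up to the logarithm.
\item Theorem~\ref{thm:mse} and Corollary~\ref{cor:mse}: A mean squared error bound. Let $\kappa\le d^2$, let $C$ agree with $\Sigma$ up to a factor of four, and let the initial distribution have a bounded density w.r.t.~$\mu$. Then, for $f\in L^4(\mu)$ and a suitable stepsize,
\[
 \E|S_n(f)-\E_\mu(f)|^2=\mathcal O\Big(\frac{d\sqrt\kappa\,\ell^4}{n}\Big).
\]
For the Metropolis-adjusted Langevin algorithm (MALA) the corresponding bound is $\mathcal O(\sqrt d\,\kappa^{3/4}\ell^3/n)$.
\item Theorem~\ref{thm:opt}: An optimality statement for every target with $J\ge c_1\kappa\ell$ and $d\ge c_1\ell^9$, where $c_1$ is a universal constant. Let $n\ge J$. The worst-case mean squared error for $\norm f_\infty\le1$, minimized over all Gaussian random walk proposals and all estimators based on a stationary run, equals $J/n$ up to powers of $\ell$. This order is attained by $S_n$ with $C=\Sigma$.
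\item Theorem~\ref{thm:cost}: A bound which includes the cost of finding $C$. If $I\preceq\nabla^2V\preceq\kappa I$ with $\kappa\le d^2$ and the mode is known, then $d\sqrt\kappa\,(d+\varepsilon^{-2})$ function values suffice, up to logarithmic factors, for an error of $\varepsilon\norm{f-\E_\mu(f)}_4$ with probability $0.9$.
\end{itemize}
Thus a reversible chain which uses neither gradients nor momentum has a square-root dependence on the condition number. Our lower bound concerns estimators built from random walk MH runs. We do not claim that it holds for arbitrary algorithms, nor that the exponent $3/4$ for MALA is optimal.

\emph{Related literature.}
For product targets and $d\to\infty$, Roberts, Gelman and Gilks \cite{RGG97} found that the Fisher information determines the speed of the random walk MH algorithm. Theorem~\ref{thm:opt} is a non-asymptotic counterpart without product structure. The choice $C\approx\Sigma$ underlies the adaptive Metropolis algorithm \cite{HST01}. The closest non-asymptotic result is the spectral gap bound of order $1/(d\kappa)$ by Andrieu et al.~\cite{ALPW24}, which Hird and Livingstone \cite{HL25} use to study linear preconditioning. For MALA with $C=I$, the worst-case mixing time from a warm start is $\sqrt d\,\kappa$ up to logarithms \cite{WSC22}. Chen and Gatmiry \cite{CG23} refine this in terms of a uniform bound on $\Delta V$. Such a bound can be as large as $d\kappa$ after whitening, and our gain comes from controlling the average of $\Delta V$ instead. Square-root rates are known for dynamics with momentum, see e.g.~\cite{CLW23}. For a Gaussian restricted to a convex set containing the unit ball, about $d^2$ evaluations per further sample suffice \cite{CV18}, and our bound reaches this value at $\kappa=d^2$. The recycling of rejected states is studied in \cite{DJ09,RS20,SK21}, and lower bounds for integration with unnormalized densities in \cite{MN07}.

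Several ideas in the proofs are borrowed. We use Eldan's stochastic localization \cite{El13} and Klartag's isoperimetric inequality \cite{Kl23}. Comparing a log-concave vector with a Gaussian by localization goes back to Eldan and Lehec \cite{EL14}, and the direction needed here is due to Bizeul and Klartag \cite{BK25}. Lemmas~\ref{lem:stable} and~\ref{lem:gauss} are versions of their argument. The comparison of an MH step with a reversible diffusion is from \cite{CLA21}, forward and backward martingales are from \cite{LZ88,NPSS06}, and the conductance argument follows \cite{LS93}.

\emph{Outline.}
Section~\ref{sec:prelim} fixes the setting and collects tools. Section~\ref{sec:main} contains the square-root bound and the upper and lower error bounds. Two examples follow in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}. The computation of $C$ is treated in Appendix~\ref{sec:app}.

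\section{Preliminaries on MH algorithms and log-concavity}\label{sec:prelim}

Throughout, $d\ge2$. We write $a\lesssim b$ if $a$ is at most a universal constant times $b$, and $c$ denotes positive universal constants which may change from line to line. For matrices, $|\cdot|_F$ is the Frobenius norm, $\norm\cdot$ the operator norm and $\preceq$ the Loewner order. The $L^q$-norm of a function under $\mu$, or of a random vector, is $\norm\cdot_q$. A measure is \emph{isotropic} if it has mean zero and covariance $I$.

\subsection{The Metropolis--Hastings algorithm}

\begin{assumption}\label{ass}
The measure $\mu$ has a density proportional to $e^{-V}$ with $V\in C^2(\R^d)$, and its covariance matrix $\Sigma$ satisfies
\[
 0\preceq\nabla^2V(x)\preceq\kappa\,\Sigma^{-1},\qquad x\in\R^d.
\]
\end{assumption}

If $mI\preceq\nabla^2V\preceq LI$ with $m>0$, then $\Sigma\preceq I/m$ by \eqref{eq:BL} below, so the assumption holds with $\kappa=L/m$.

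For $s>0$ and a positive definite matrix $C$ we consider the proposal kernels
\[
 P(x,\cdot)=\mathcal N(x,s^2C)\quad\text{and}\quad
 P(x,\cdot)=\mathcal N\big(x-\tfrac{s^2}2C\nabla V(x),s^2C\big)
\]
of the random walk and of MALA, respectively. Let $p(x,\cdot)$ be the proposal density. Given $X_k$, the MH algorithm draws $Y_k\sim P(X_k,\cdot)$. It sets $X_{k+1}=Y_k$ with probability $\alpha(X_k,Y_k)$ and $X_{k+1}=X_k$ otherwise, where
\[
 \alpha(x,y)=\min\Big\{1,\frac{\rho(y)p(y,x)}{\rho(x)p(x,y)}\Big\}.
\]
We denote the $\mu$-reversible transition kernel of $(X_k)$, and also its transition operator, by $K$. As in \cite{RS20} we call $(X_k,Y_k)_{k\in\mathbb N}$ the \emph{augmented MH Markov chain} and put $\nu(\d x\,\d y):=P(x,\d y)\mu(\d x)$. Further, let $Q(\d x\,\d y):=K(x,\d y)\mu(\d x)$. The rejection probability and the Dirichlet form are
\[
 r(x):=1-\int\alpha(x,y)P(x,\d y),\qquad
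 \mathcal E(u):=\frac12\int(u(x)-u(y))^2\,Q(\d x\,\d y).
\]
An invertible map $x\mapsto Tx+b$ leaves $\kappa$ and $J$ unchanged and turns either algorithm with matrix $C$ into the same algorithm with matrix $TCT^\top$. In a proof we may therefore assume that $\mu$ is isotropic, or alternatively that $C=I$.

\subsection{Isoperimetry and stochastic localization}

We use the following classical facts. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). If $\nabla^2V$ is positive definite, then the Brascamp--Lieb inequality \cite{BL76} states that
\begin{equation}\label{eq:BL}
 \Var_\mu(g)\le\E_\mu\langle\nabla g,(\nabla^2V)^{-1}\nabla g\rangle.
\end{equation}
A Poincar\'e inequality with constant $\beta$ implies $\norm{g-\E g}_q\lesssim q\sqrt\beta$ for all $1$-Lipschitz $g$ and $q\ge1$, see \cite{GM83}. An isotropic log-concave vector $X$ in $\R^k$ has a density bounded by $2^{8k}k^{k/2}$ and satisfies $\P(|X|>t\sqrt k)\le e^{1-t}$, see \cite[Section~5]{LV07}. Finally, It\^o's formula gives, for $q\ge2$ and matrix-valued integrands of any size,
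\begin{equation}\label{eq:ito}
 \norm{\int_0^tH_u\,\d W_u}_q^2\le q\int_0^t\norm{|H_u|_F}_q^2\,\d u.
\end{equation}

\begin{theorem}[\cite{Kl23}]\label{thm:kl}
Let $\eta$ be a probability measure on $\R^d$ with a log-concave density and covariance at most $\sigma^2I$. Then $\Var_\eta(g)\lesssim\sigma^2\log d\;\E_\eta|\nabla g|^2$ for all locally Lipschitz $g$. Moreover, for disjoint measurable sets $D_1,D_2$,
\[
 \dist(D_1,D_2)\min\{\eta(D_1),\eta(D_2)\}\lesssim\sigma\sqrt{\log d}\;\eta\big((D_1\cup D_2)^c\big).
\]
\end{theorem}

Next we recall stochastic localization, see \cite{El13,KL25}. Let $X\sim\mu$, let $W'$ be an independent Brownian motion and put $\theta_t=tX+W'_t$. The conditional distribution of $X$ given $(\theta_u)_{u\le t}$ is
\begin{equation}\label{eq:sl}
 \mu_t(\d x)\propto\exp\big(\langle\theta_t,x\rangle-t|x|^2/2\big)\,\mu(\d x).
\end{equation}
Hence $\E_{\mu_t}(g)$ is a martingale for $g\in L^1(\mu)$. Given the past, $(\mu_{t+u})_{u\ge0}$ is the localization of $\mu_t$. For a suitable Brownian motion $W$, the mean $m_t$ and the covariance $\Sigma_t$ of $\mu_t$ satisfy
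\[
 \d m_t=\Sigma_t\,\d W_t,\qquad
 \d\Sigma_t=\sum_{i=1}^d\E_{\mu_t}\big[(x-m_t)_i\,(x-m_t)(x-m_t)^\top\big]\d W^i_t-\Sigma_t^2\,\d t.
\]

\begin{lemma}\label{lem:stable}
Let $\mu$ have a log-concave density and covariance $\Sigma\preceq\sigma^2I$. Let $t_*$ be the infimum of all $t$ for which $\frac12\Sigma\preceq\Sigma_t\preceq2\Sigma$ fails. Then, for $0<T\le1/(16\sigma^2)$,
\[
 \P(t_*\le T)\le2d\exp\Big(-\frac{c}{\sigma^2T\log d}\Big).
\]
\end{lemma}
\begin{proof}
Put $G_t=\Sigma^{-1/2}\Sigma_t\Sigma^{-1/2}$ and $y=\Sigma^{-1/2}(x-m_t)$. Then
\[
 \d G_t=\sum_iH_i\,\d W_t^i-G_t\Sigma G_t\,\d t,\qquad H_i=\E_{\mu_t}\big[(x-m_t)_i\,yy^\top\big].
\]
Let $t\le t_*$, so that $y$ has covariance $G_t\preceq2I$ under $\mu_t$. For a unit vector $v$ put $B=\E_{\mu_t}[\langle y,v\rangle yy^\top]$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:kl},
\[
 |B|_F^2=\E_{\mu_t}\big[\langle y,v\rangle\,y^\top By\big]\le\big(2\Var_{\mu_t}(y^\top By)\big)^{1/2}\lesssim\sqrt{\log d}\,|B|_F.
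\]
Since $\sum_i|H_iv|^2=|\Sigma^{1/2}B|_F^2$, we obtain $\sum_iH_i^2\preceq bI$, where $b$ is a universal multiple of $\sigma^2\log d$.

Let $N_t$ be the martingale part of $G_{t\wedge t_*}-I$. The second derivative of $N\mapsto\tr e^N$ in a symmetric direction $H$ is at most $\tr(e^NH^2)$. Therefore the two processes $e^{-\lambda^2bt/2}\tr e^{\pm\lambda N_t}$ are non-negative supermartingales. The maximal inequality with $\lambda=1/(4bT)$ gives
\[
 \P\Big(\sup_{t\le T}\norm{N_t}\ge\tfrac14\Big)\le2d\,e^{-1/(32bT)}.
\]
If $t_*\le T$, then $\norm{G_{t_*}-I}\ge1/2$. The drift accounts for at most $4\sigma^2T\le1/4$ of this, so $\norm{N_{t_*}}\ge1/4$.
\end{proof}

\section{The Fisher information and the error of MH estimators}\label{sec:main}

\subsection{The score and its properties}

\begin{lemma}\label{lem:score}
Let $V\in C^2(\R^d)$ with $0\preceq\nabla^2V\preceq\beta I$, and put $F=\E_\mu|\nabla V|^2$. Then, for $q\ge1$,
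\begin{enumerate}
\item\label{it:ibp} $\E_\mu(\nabla V)=0$, $\E_\mu(\nabla V\,x^\top)=I$ and $\E_\mu(\nabla V\nabla V^\top)=\E_\mu(\nabla^2V)\succeq\Sigma^{-1}$;
\item\label{it:grad} $\Var_\mu(g(\nabla V))\le\beta$ for every $1$-Lipschitz $g$, and $\norm{\nabla V}_{2q}^2\lesssim F+q^2\beta$;
\item\label{it:hess} $\E_\mu|\nabla^2V|_F^2\le\beta F$ and $\norm{|\nabla^2V|_F}_{2q}^2\lesssim\beta(F+q^2\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{To \ref{it:ibp}.:} The density decays exponentially and $\nabla V$ grows at most linearly, so the identities follow by integration by parts. The joint covariance matrix of $x$ and $\nabla V$ is positive semi-definite, and its Schur complement gives the inequality.

\textbf{To \ref{it:grad}.:} Let $g$ be smooth with bounded gradient and write $H=\nabla^2V$. Apply \eqref{eq:BL} to the function $g(\nabla V)$ and the potential $V+\epsilon|x|^2/2$. Since $H(H+\epsilon I)^{-1}H\preceq\beta I$, letting $\epsilon\to0$ yields
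\[
 \Var_\mu(g(\nabla V))\le\beta\,\E_\mu|(\nabla g)(\nabla V)|^2.
\]
Thus the distribution of $\nabla V$ satisfies a Poincar\'e inequality with constant $\beta$, which implies both claims.

\textbf{To \ref{it:hess}.:} We have $|H|_F^2\le\beta\Delta V$ and $\E_\mu(\Delta V)=F$, which proves the first claim. The map $\Psi(x)=x+\nabla V(x)/\beta$ is a diffeomorphism of $\R^d$. Taylor's formula and the bound $\log(1+u)\ge u/2$ on $[0,1]$ give
\[
 V(\Psi(x))\le V(x)+\frac{3}{2\beta}|\nabla V(x)|^2,\qquad \det D\Psi(x)\ge\exp\Big(\frac{\Delta V(x)}{2\beta}\Big).
\]
Substituting $\Psi$ in $\int e^{-V}$ we obtain $\E_\mu\exp\big((\Delta V-3|\nabla V|^2)/(2\beta)\big)\le1$. Hence $\norm{\Delta V}_q\le3\norm{\nabla V}_{2q}^2+2\beta q$, and the second claim follows from statement~\ref{it:grad}.
\end{proof}

In isotropic coordinates, statement~\ref{it:ibp} shows that Assumption~\ref{ass} implies $\kappa\ge1$ and $d\le J=\E_\mu(\Delta V)\le d\kappa$.

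\subsection{A square-root bound}

A log-concave density on the line with variance one can sustain the curvature $\kappa$ only in a layer of width about $\kappa^{-1/2}$. The average curvature is then of order at most $\sqrt\kappa$. To obtain this effect in any dimension we compare $\mu$ with a Gaussian in two ways. First, a slightly shrunken Gaussian vector does not have a much larger mean potential than $\mu$ itself.

\begin{lemma}\label{lem:gauss}
Let $\mu$ be isotropic and satisfy Assumption~\ref{ass}. Let $\xi\sim\mathcal N(0,I)$ and $\delta=c/\log(d\kappa)$ with a sufficiently small $c$. Then
\[
 \E V(\delta\xi)\le\E_\mu(V)+d.
\]
\end{lemma}
\begin{proof}
Put $T=4\delta^2$. For small $c$ we have $T\le1/16$, and Lemma~\ref{lem:stable} gives $\P(t_*\le T)\le2d(d\kappa)^{-2}\le1/\kappa$. Let $G_t=\Sigma_t$ for $t<t_*$ and $G_t=I$ afterwards, and put $N_t=\int_0^tG_u\,\d W_u$.

The function $u(t,x)=\E V(x+\frac12W_{T-t})$ is convex in $x$, its gradient grows at most linearly, and $\partial_tu+\frac18\Delta u=0$. By It\^o's formula, $u(t,N_t)$ has the drift
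\[
 \tfrac12\tr\big[(G_t^2-\tfrac14I)\,\nabla^2u(t,N_t)\big]\ge0.
\]
Consequently $\E V(\delta\xi)=u(0,0)\le\E V(N_T)$. On the other hand, $N_T=m_{t_*\wedge T}+W_T-W_{t_*\wedge T}$. Conditioning at time $t_*\wedge T$ and using $\nabla^2V\preceq\kappa I$ gives
\[
 \E V(N_T)\le\E V(m_{t_*\wedge T})+\tfrac12\kappa\,d\,T\,\P(t_*\le T)\le\E V(m_{t_*\wedge T})+d.
\]
By Jensen's inequality and optional stopping, $\E V(m_{t_*\wedge T})\le\E[\E_{\mu_{t_*\wedge T}}(V)]=\E_\mu(V)$.
\end{proof}

Second, the score of a smooth potential can be strongly correlated with a Gaussian vector.

\begin{lemma}\label{lem:couple}
Let $\mu$ be isotropic and satisfy Assumption~\ref{ass}. There is a coupling of $X\sim\mu$ and $\xi\sim\mathcal N(0,I)$ such that
\[
 \E\langle\nabla V(X),\xi\rangle\ge\frac{5J}{6\sqrt\kappa}.
\]
\end{lemma}
\begin{proof}
Let $(x_t,v_t)$ solve Hamilton's equations $\dot x_t=v_t$, $\dot v_t=-\nabla V(x_t)$ with $(x_0,v_0)\sim\mu\otimes\mathcal N(0,I)$. The flow exists for all times and preserves this distribution. Put $g_t=\nabla V(x_t)$. Then $\dot g_t=\nabla^2V(x_t)v_t$, and by Lemma~\ref{lem:score}
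\[
 \E|\dot g_t|^2=\E_\mu|\nabla^2V|_F^2\le\kappa J.
\]
Since $\E|g_t|^2=J$ for every $t$, it follows that
\[
 \E\langle g_0,g_t\rangle=J-\tfrac12\E|g_t-g_0|^2\ge J\,(1-\kappa t^2/2).
\]
Let $T=\kappa^{-1/2}$, $X=x_0$ and $\xi=-v_T=-v_0+\int_0^Tg_t\,\d t$. Then $\xi$ is standard Gaussian. As $v_0$ is centered and independent of $g_0$,
\[
 \E\langle g_0,\xi\rangle=\int_0^T\E\langle g_0,g_t\rangle\,\d t\ge J\Big(T-\frac{\kappa T^3}6\Big)=\frac{5J}{6\sqrt\kappa}.\qedhere
\]
\end{proof}

The convexity of $V$ links the two lemmas.

\begin{theorem}\label{thm:sqrt}
Let Assumption~\ref{ass} be satisfied. Then
\[
 d\le J\lesssim d\sqrt\kappa\,\log(d\kappa).
\]
\end{theorem}
\begin{proof}
Only the upper bound remains to be shown. Let $\mu$ be isotropic, take $(X,\xi)$ from Lemma~\ref{lem:couple} and $\delta$ from Lemma~\ref{lem:gauss}. By convexity,
\[
 V(\delta\xi)\ge V(X)+\langle\nabla V(X),\delta\xi-X\rangle.
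\]
We take expectations and use $\E\langle\nabla V(X),X\rangle=d$. This gives
\[
 \E_\mu(V)+d\ge\E_\mu(V)+\frac{5\delta J}{6\sqrt\kappa}-d,
\]
so that $J\le12d\sqrt\kappa/(5\delta)$.
\end{proof}

\subsection{Mean squared error bound}

We call $C$ \emph{admissible} if $\frac14\Sigma\preceq C\preceq4\Sigma$. For $q\ge2$ we put $J_q:=J+q^2\kappa$ and
\begin{equation}\label{eq:step}
 h(q):=\begin{cases}
 c_0/(qJ_q)&\text{for the random walk},\\
 c_0/(q\sqrt{\kappa J_q})&\text{for MALA},
 \end{cases}
\end{equation}
where $c_0\le1$ is a sufficiently small universal constant. In the proofs of the next two lemmas we choose coordinates with $C=I$. Admissibility then implies
\begin{equation}\label{eq:coord}
 \Sigma\preceq4I,\qquad\nabla^2V\preceq4\kappa I,\qquad\E_\mu|\nabla V|^2\le4J.
\end{equation}

\begin{lemma}\label{lem:rej}
Let Assumption~\ref{ass} be satisfied, let $C$ be admissible, $q\ge2$ and $s^2\le h(q)$. Then $\mu(\{r>1/8\})\le e^{-q}$.
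\end{lemma}
\begin{proof}
Write $h=s^2$, and let $(Z_t)$ be the stationary solution of $\d Z_t=-\frac12\nabla V(Z_t)\,\d t+\d W_t$. It is reversible, so the distribution $R$ of $(Z_0,Z_h)$ is symmetric with marginals $\mu$. Put $u_t=\frac12\nabla V(Z_t)$ for the random walk and $u_t=\frac12(\nabla V(Z_t)-\nabla V(Z_0))$ for MALA, and let
\[
 \Lambda=\int_0^h\langle u_t,\d W_t\rangle-\frac12\int_0^h|u_t|^2\,\d t.
\]
Girsanov's theorem applies because $\nabla V$ grows at most linearly. It shows that $(Z_0,Z_h)$ has the distribution $\nu$ under $e^\Lambda\P$. Thus
\[
 w(x,y):=\frac{\d\nu}{\d R}(x,y)=\E[e^\Lambda\mid Z_0=x,Z_h=y],
\]
and $1-e^\Lambda\le|\Lambda|$ implies $\norm{(1-w)_+}_{L^q(R)}\le\norm\Lambda_q$.

The measure $\alpha\nu$ is the minimum of $\nu$ and its transpose, so it has the $R$-density $\min\{w(x,y),w(y,x)\}$. Therefore
\[
 r(Z_0)\le\E\big[(1-w(Z_0,Z_h))_++(1-w(Z_h,Z_0))_+\,\big|\,Z_0\big].
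\]
With $U^2:=h\sup_{t\le h}\norm{u_t}_{2q}^2$, the symmetry of $R$ and \eqref{eq:ito} give
\begin{equation}\label{eq:rq}
 \norm r_q\le2\norm\Lambda_q\le2\sqrt q\,U+U^2.
\end{equation}
For the random walk, \eqref{eq:coord} and Lemma~\ref{lem:score} yield $qU^2\lesssim qhJ_q\le c_0$.

For MALA, let $g\colon\R^d\to\R^d$ be smooth with bounded first and second derivatives. Apply It\^o's formula to $g$ along $(Z_u)_{u\le t}$ and along the reversed path, and subtract. The drift integrals cancel. Hence $2(g(Z_t)-g(Z_0))$ is the difference of two random vectors, each distributed as $\int_0^tDg(Z_u)\,\d W_u$, and \eqref{eq:ito} gives
\[
 \norm{g(Z_t)-g(Z_0)}_{2q}^2\le2qt\,\norm{|Dg|_F}_{2q}^2.
\]
By mollification this extends to $g=\nabla V$. Lemma~\ref{lem:score} now yields $qU^2\lesssim q^2h^2\kappa J_q\le c_0^2$.

In both cases \eqref{eq:rq} shows that $\norm r_q\le1/(8e)$ for small $c_0$, and Markov's inequality completes the proof.
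\end{proof}

\begin{lemma}\label{lem:poinc}
Under the assumptions of Lemma~\ref{lem:rej} there is a number $\tau$ with $1\le\tau\lesssim s^{-2}\log d$ such that every $u\in L^4(\mu)$ satisfies
\begin{equation}\label{eq:wpi}
 \Var_\mu(u)\le\tau\big(\mathcal E(u)+e^{-q/2}\norm u_4^2\big).
\end{equation}
Moreover, for the lazy kernel $\bar K=(I+K)/2$ and all $j\in\mathbb N$,
\begin{equation}\label{eq:lazy}
 \Var_\mu(\bar K^ju)\le\big(e^{-j/(2\tau)}+\tau e^{-q/2}\big)\norm u_4^2.
\end{equation}
\end{lemma}
\begin{proof}
The mean of $P(x,\cdot)$ is a $1$-Lipschitz function of $x$. For MALA this follows from \eqref{eq:coord} and $s^2\kappa\le1$. Let $D=\{r\le1/8\}$. If $x,x'\in D$ and $|x-x'|\le s/4$, then the two proposals have total variation distance at most $1/8$. Hence $K(x,\cdot)$ and $K(x',\cdot)$ have distance at most $3/8$.

Let $\mu(A)\le1/2$ and $a=Q(A\times A^c)=Q(A^c\times A)$. By the preceding observation, the sets
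\[
 D_1=\{x\in A\cap D:K(x,A^c)<\tfrac14\},\qquad D_2=\{x\in A^c\cap D:K(x,A)<\tfrac14\}
\]
are at least $s/4$ apart. By Lemma~\ref{lem:rej} and Markov's inequality, each of them has measure at least $\mu(A)-e^{-q}-4a$, and the complement of their union has measure at most $e^{-q}+8a$. Theorem~\ref{thm:kl} gives
\[
 e^{-q}+8a\ge12\phi\,\big(\mu(A)-e^{-q}-4a\big),\qquad\phi:=\frac{cs}{\sqrt{\log d}}\le\frac1{12}.
\]
Thus $Q(A\times A^c)\ge\phi\,(\mu(A)-\delta)_+$ with $\delta:=e^{-q}/\phi$.

Now let $g\ge0$ with $\mu(\{g>0\})\le1/2$. We apply the last bound to $A=\{g^2>t\}$ and integrate over $t>0$. Since
\[
 \int_0^\infty\min\{\delta,\mu(\{g^2>t\})\}\,\d t\le\int_0^\infty\min\{\delta,t^{-2}\norm g_4^4\}\,\d t=2\sqrt\delta\,\norm g_4^2,
\]
we obtain
\[
 \phi\big(\norm g_2^2-2\sqrt\delta\norm g_4^2\big)\le\frac12\int|g(x)^2-g(y)^2|\,Q(\d x\,\d y)\le\sqrt{2\mathcal E(g)}\,\norm g_2.
\]
Hence $\norm g_2^2\le2\phi^{-2}\mathcal E(g)+4\sqrt\delta\norm g_4^2$. Let $b$ be a median of $u$ and take $g=(u-b)_\pm$. The two Dirichlet forms add up to at most $\mathcal E(u)$, and $\norm{u-b}_4\le3\norm u_4$. This proves \eqref{eq:wpi} with $\tau=72\phi^{-2}$.

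The spectrum of $\bar K$ lies in $[0,1]$. Therefore
\[
 \Var_\mu(\bar Ku)\le\Var_\mu(u)-\tfrac12\mathcal E(u)\le\Big(1-\frac1{2\tau}\Big)\Var_\mu(u)+\tfrac12e^{-q/2}\norm u_4^2.
\]
Since $\bar K$ is a contraction on $L^4(\mu)$, iteration gives \eqref{eq:lazy}.
\end{proof}

\begin{theorem}\label{thm:mse}
Let Assumption~\ref{ass} be satisfied and let $C$ be admissible. Let $\ell=\log(nd)$ and $s^2\le h(4\ell)$, with $h$ as in \eqref{eq:step}. Suppose that the distribution of $X_1$ has a $\mu$-density bounded by $M$. Then, for the random walk as well as for MALA and for every $f\in L^4(\mu)$,
\[
 \E|S_n(f)-\E_\mu(f)|^2\lesssim\frac{M\log d}{n\,s^2}\,\norm{f-\E_\mu(f)}_4^2.
\]
\end{theorem}
\begin{proof}
The error is at most $M$ times the error of the stationary chain, so let $X_1\sim\mu$. We may assume that $\E_\mu(f)=0$ and $\norm f_4=1$. For $\lambda\in[-1,1]$,
\[
 \frac1n\sum_{i,j=1}^n\lambda^{|i-j|}\le\min\Big\{n,\frac2{1-\lambda}\Big\}\le\frac3{1+1/n-\lambda}.
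\]
Put $u=((1+1/n)I-K)^{-1}f$ and $a=\langle f,u\rangle_\mu$. The spectral theorem gives $n\,\E|S_n(f)|^2\le3a$. From the Neumann series we see that $u$ is centered and $\norm u_4\le n$. Moreover, $a=\norm u_2^2/n+\mathcal E(u)\ge\mathcal E(u)$. Now \eqref{eq:wpi} with $q=4\ell$ yields
\[
 a^2\le\norm u_2^2\le\tau\big(a+e^{-2\ell}n^2\big)\le\tau(a+1).
\]
Since $\tau\ge1$, this implies $a\le2\tau$.
\end{proof}

\begin{corollary}\label{cor:mse}
In the setting of Theorem~\ref{thm:mse} let $\kappa\le d^2$ and $\norm{f-\E_\mu(f)}_4\le1$. Choose $s^2=c/(d\sqrt\kappa\,\ell^3)$ for the random walk and $s^2=c/(\sqrt d\,\kappa^{3/4}\ell^2)$ for MALA, with a sufficiently small $c$. Then
\[
 \E|S_n(f)-\E_\mu(f)|^2\lesssim\frac Mn\cdot
 \begin{cases}
 d\sqrt\kappa\,\ell^4&\text{for the random walk},\\
 \sqrt d\,\kappa^{3/4}\,\ell^3&\text{for MALA}.
 \end{cases}
\]
\end{corollary}
\begin{proof}
We have $\kappa\le d\sqrt\kappa$ and $\log(d\kappa)\le3\ell$. Hence $J_{4\ell}\lesssim d\sqrt\kappa\,\ell^2$ by Theorem~\ref{thm:sqrt}, and both stepsizes satisfy $s^2\le h(4\ell)$.
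\end{proof}

\begin{remark}
We may also apply \eqref{eq:lazy} to the density of the initial distribution, with $q$ a large multiple of $\log(dM/\varepsilon)$ and $s^2=h(q)$. For $\kappa\le d^2$ and admissible $C$, the lazy chains are then within total variation distance $\varepsilon$ of $\mu$ after $d\sqrt\kappa$ and $\sqrt d\,\kappa^{3/4}$ steps, respectively, up to powers of $\log(dM/\varepsilon)$. We do not assert a spectral gap of the corresponding size. Lemma~\ref{lem:rej} allows a small set on which almost all proposals are rejected, and this is why a warm start and a fourth moment appear.
\end{remark}

\subsection{Optimal calibration and recycling of proposals}

We now allow any Gaussian random walk proposal and any use of its output.

\begin{definition}
Let $\Gamma$ be positive definite, and let $(X_i,Y_i)$ be the augmented MH Markov chain with proposal $\mathcal N(x,\Gamma)$ and $X_1\sim\mu$. An \emph{estimator} $E_n(f)$ is a measurable function of $(X_i,Y_i,f(X_i),f(Y_i))_{i\le n}$, which may depend on $\rho$ and $\Gamma$ in an arbitrary way. The \emph{minimal error} is
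\[
 e_n(\mu):=\inf_\Gamma\,\inf_{E_n}\,\sup_{\norm f_\infty\le1}\E|E_n(f)-\E_\mu(f)|^2.
\]
\end{definition}

This covers $S_n$, the estimator $A_n$ of \cite{RS20}, waste recycling \cite{DJ09} and the Markov chain importance sampling estimator of \cite{SK21}. In the rest of this section $\mu$ is isotropic. We first bound the average acceptance rate.

\begin{lemma}\label{lem:acc}
Let Assumption~\ref{ass} be satisfied. Let $\Pi$ be an orthogonal projection of rank $d-k$, and suppose that $\Gamma\succeq s^2\Pi$ and $J\ge2(k+1)\kappa$. Then
\[
 \int\alpha\,\d\nu\le e^{-s\sqrt J/8}+e^{-J/(32\kappa)}.
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the normalized density of $\mu$ and $g(v)=\int\min\{\pi(x),\pi(x+v)\}\,\d x$. The acceptance rate equals $\E g(\zeta)$ with $\zeta\sim\mathcal N(0,\Gamma)$. By Pr\'ekopa's theorem $g$ is log-concave, and $g(0)=1$. Thus, for $0<t<1$,
\[
 \log g(v)\le\frac{\log g(tv)}t\le-\frac{1-g(tv)}t=-\frac1{2t}\int|\pi(x+tv)-\pi(x)|\,\d x.
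\]
Letting $t\to0$, Fatou's lemma gives $g\le e^{-N/2}$ with the seminorm $N(v):=\E_\mu|\langle\nabla V,v\rangle|$.

Write $\zeta=s\Pi\xi+\zeta'$, where $\xi\sim\mathcal N(0,I)$ and $\zeta'$ are independent. The function $z\mapsto\E e^{-N(s\Pi\xi+z)/2}$ is even and log-concave, so it is maximal at $z=0$. Hence $\E g(\zeta)\le\E e^{-sN(\Pi\xi)/2}$.

By Lemma~\ref{lem:score} we have $\E_\mu(\nabla V\nabla V^\top)\preceq\kappa I$. Therefore $N$ is $\sqrt\kappa$-Lipschitz and $\E_\mu|\Pi\nabla V|^2\ge J-k\kappa$. The same lemma gives $\Var_\mu(|\Pi\nabla V|)\le\kappa$, so that
\[
 \E N(\Pi\xi)=\E|\xi_1|\cdot\E_\mu|\Pi\nabla V|\ge\tfrac34\sqrt{J-(k+1)\kappa}\ge\tfrac12\sqrt J.
\]
By Gaussian concentration, $N(\Pi\xi)\ge\sqrt J/4$ with probability at least $1-e^{-J/(32\kappa)}$, which proves the claim.
\end{proof}

After a rotation we have $\Gamma=\diag(\gamma_1,\dots,\gamma_d)$ with $\gamma_1\le\dots\le\gamma_d$. Put
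\[
 \ell=\log(nd),\qquad k=\lceil\ell\rceil,\qquad b=2^{-10}k^{-1/2}.
\]
Theorem~\ref{thm:kl} gives $\Var_\mu(|x|^2)\lesssim d\log d$. So there is an $R\lesssim\sqrt{d\ell}$ such that $\big||x|^2-d\big|\le R$ with $\mu$-probability at least $0.99$. Let $D=\{x:|x|^2\le d+R\}$. The next lemma says that, for every $\Gamma$, the run explores only a small part of $D$ when it is viewed in the first $k$ coordinates.

\begin{lemma}\label{lem:cover}
There are universal constants $c_1,c_2>0$ with the following property. Let Assumption~\ref{ass} be satisfied and let
\begin{equation}\label{eq:range}
 d\ge c_1\ell^9,\qquad J\ge c_1\kappa\ell.
\end{equation}
Then $m:=\lfloor c_2J/\ell^8\rfloor\ge1$. With probability at least $0.9$, the projections to the first $k$ coordinates of those points $X_1,Y_1,\dots,X_n,Y_n$ which lie in $D$ can be covered by $\lceil n/m\rceil$ axis-parallel cubes of side $b/k$.
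\end{lemma}
\begin{proof}
We choose $c_2$ small and then $c_1$ large. In particular $d$ is large, $k\le d/2$, and $m\ge1$ because $J\ge d$. Put $s^2=\gamma_k$. The increments $\zeta_i=Y_i-X_i$ are independent with distribution $\mathcal N(0,\Gamma)$, and they are independent of $X_1$. With probability at least $0.99$,
\begin{equation}\label{eq:incr}
 \max_{i\le n,\;j\le k}|(\zeta_i)_j|\lesssim s\sqrt\ell.
\end{equation}

\textbf{Case 1: $s\le8\ell/\sqrt J$.} Let $z$ be one of the first $k$ coordinate functions and $g=Kz-z$, so that $|g|\le s$. Put
\[
 \delta_i=z(X_{i+1})-Kz(X_i),\qquad\delta_i'=z(X_i)-Kz(X_{i+1}).
\]
The $\delta_i$ are martingale differences. By reversibility, the $\delta_i'$ are martingale differences in reversed time. Each move is either $\zeta_i$ or zero, so both have $L^q$-norm $\lesssim s\sqrt q$. Furthermore,
\[
 2\big(z(X_{i+1})-z(X_i)\big)=\delta_i-\delta_i'+g(X_i)-g(X_{i+1}).
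\]
Summation and Burkholder's inequality give $\norm{z(X_j)-z(X_i)}_q\lesssim q^{3/2}s\sqrt m$ for $|j-i|\le m$ and $q\ge2$. Take $q=4\ell$ and use Markov's inequality with a union bound over the at most $kn^2$ triples $(z,i,j)$. With probability at least $0.99$, all these differences are
\[
 \lesssim\ell^{3/2}s\sqrt m\lesssim\sqrt{c_2}\,\ell^{-3/2}.
\]
The right-hand side of \eqref{eq:incr} obeys the same bound. Since $b/k\gtrsim\ell^{-3/2}$, for small $c_2$ a single cube covers any block of $m$ consecutive states together with their proposals.

\textbf{Case 2: $s>8\ell/\sqrt J$.} Apply Lemma~\ref{lem:acc} to the projection onto the last $d-k$ coordinates. By \eqref{eq:range} the acceptance rate is at most $2/(nd)$. Thus $X_1=\dots=X_n$ with probability at least $0.99$. If $s\le c_2\ell^{-2}$, then by \eqref{eq:incr} one cube covers all points.

It remains to treat $s>c_2\ell^{-2}$, and here we show that no proposal lies in $D$. Put $\lambda=1/200$ and $\beta_j=\lambda\gamma_j/(1+\lambda\gamma_j)$. By isotropy and Markov's inequality, with probability at least $0.98$ the point $x=X_1$ satisfies
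\[
 |x|^2\ge d-R,\qquad\sum_j\beta_jx_j^2\le100\sum_j\beta_j.
\]
For such an $x$ and $\zeta\sim\mathcal N(0,\Gamma)$, a Gaussian integral gives
\begin{align*}
 \P(x+\zeta\in D)&\le e^{\lambda R}\,\E\exp\Big(\frac\lambda2\big(|x|^2-|x+\zeta|^2\big)\Big)\\
 &=e^{\lambda R}\prod_j(1-\beta_j)^{1/2}e^{\lambda\beta_jx_j^2/2}\le\exp\Big(\lambda R-\frac14\sum_j\beta_j\Big).
\end{align*}
We have $\sum_j\beta_j\gtrsim c_2^2\,d\,\ell^{-4}\ge c_2^2\sqrt{c_1}\sqrt{d\ell}$, whereas $R+\ell\lesssim\sqrt{d\ell}$. For large $c_1$ the probability is therefore at most $e^{-\ell}\le1/(100n)$. By a union bound, $X_1$ is the only point which has to be covered. In each case the exceptional events have total probability less than $0.1$.
\end{proof}

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{ass} and \eqref{eq:range} be satisfied, where $\ell=\log(nd)$. Then
\[
 \min\Big\{1,\frac{J}{n\,\ell^8}\Big\}\lesssim e_n(\mu)\lesssim\frac{J\,\ell^3}{n}.
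\]
The upper bound is achieved by $S_n$ with $\Gamma=h(4\ell)\,\Sigma$.
\end{theorem}
\begin{proof}
By \eqref{eq:range} we have $J_{4\ell}\lesssim J\ell$, so the upper bound follows from Theorem~\ref{thm:mse}.

For the lower bound fix $\Gamma$ and $E_n$, use the coordinates introduced above and put $N_0=\lceil n/m\rceil\le n$. Tile $\R^k$ by cubes of side $b$ and call their preimages in $\R^d$ cells. The marginal of $\mu$ on $\R^k$ is isotropic and log-concave. Hence each cell has measure at most $2^{8k}k^{k/2}b^k=4^{-k}\le1/(nd)$.

Let $N$ be the number of cells which contain one of the points $X_i,Y_i$, $i\le n$, lying in $D$. If the tiling is shifted uniformly at random, a cube of side $b/k$ meets $(1+1/k)^k\le e$ tiles on average. By Lemma~\ref{lem:cover}, Fubini's theorem and Markov's inequality, we can fix a shift for which $\P(N\le30N_0)\ge0.8$.

We now draw $f$ at random, independently of the run. Put $\vartheta=1/(100\sqrt{N_0})$ and let $\omega$ be a uniform random sign. Given $\omega$, attach independent signs $\epsilon_A$ with mean $\omega\vartheta$ to the cells $A$, and set
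\[
 f=\sum_A\epsilon_A\mathbf 1_{A\cap D}.
\]
Given the run, $E_n(f)$ depends on only $N$ of these signs. If $N\le30N_0$, their joint distributions for $\omega=1$ and $\omega=-1$ have Kullback--Leibler divergence at most $3\vartheta^2N\le0.01$. By Pinsker's inequality their total variation distance is at most $0.1$. Consequently,
\[
 \P\big(\omega E_n(f)\le0\big)\ge0.8\cdot0.45=0.36.
\]
On the other hand, given $\omega$, the variable $\omega\E_\mu(f)$ has mean $\vartheta\mu(D)\ge0.99\vartheta$ and variance at most $1/(nd)\le10^4\vartheta^2/d$. Since $d$ is large, $\omega\E_\mu(f)\ge\vartheta/2$ with probability at least $0.99$. Thus $|E_n(f)-\E_\mu(f)|\ge\vartheta/2$ with probability at least $1/3$. Some realization of $f$ therefore has mean squared error at least $\vartheta^2/12\gtrsim\min\{1,J/(n\ell^8)\}$.
\end{proof}

\begin{remark}
For $n\ge J$ and under \eqref{eq:range}, recycling the rejected proposals improves the worst-case error of a well calibrated path average by at most a power of $\ell$. This does not conflict with the central limit theorem for $A_n$ in \cite{RS20}. That theorem concerns $n\to\infty$ for a fixed target, whereas \eqref{eq:range} requires $n\le\exp(cd^{1/9})$.
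\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[A cube with soft walls]\label{ex:cube}
Let $V(x)=\sum_{i=1}^dv(x_i)$, where $v(0)=v'(0)=0$ and
\[
 v''(t)=1+(\kappa-1)\min\{1,\sqrt\kappa\,(|t|-1)_+\}.
\]
Then $I\preceq\nabla^2V\preceq\kappa I$, and the Hessian takes both values $I$ and $\kappa I$. So no linear change of variables reduces the condition number. For $|t|\le1+2/\sqrt\kappa$ we have $v(t)\le7$, and $v(t)\ge t^2/2$ everywhere. Hence the density of a coordinate is bounded above by a universal constant, and it is bounded below by one on this interval. Its variance is thus $\gtrsim1$. Since $v''=\kappa$ on a subinterval of length $\kappa^{-1/2}$, the mean of $v''$ is $\gtrsim\sqrt\kappa$. We conclude that
\[
 J\gtrsim d\sqrt\kappa,
\]
so Theorem~\ref{thm:sqrt} is sharp up to the logarithm. If $d\ge c_1\ell^9$, $\kappa\le cd^2/\ell^2$ and $n\ge d\sqrt\kappa$, then Theorem~\ref{thm:opt} applies to this target. In this range, together with Corollary~\ref{cor:mse}, it shows that the largest value of $e_n(\mu)$ among all targets with condition number $\kappa$ is $d\sqrt\kappa/n$, up to powers of $\ell$.
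\end{example}

\begin{example}[Probit regression]
As in \cite[Section~4.2]{RS20}, consider the posterior for the prior $\mathcal N(0,\Lambda)$ and the likelihood $\prod_i\Phi(y_i\langle\beta,x_i\rangle)$, where $y_i\in\{-1,1\}$ and $\Phi$ is the standard normal distribution function. Since $0<(-\log\Phi)''<1$, Assumption~\ref{ass} holds with
\[
 \kappa=1+\sigma^2,\qquad\sigma^2:=\Big\Vert\sum_i\Lambda^{1/2}x_ix_i^\top\Lambda^{1/2}\Big\Vert.
\]
If $\kappa\le d^2$, then Corollary~\ref{cor:mse} replaces the factor $d(1+\sigma^2)$ for the random walk by $d(1+\sigma)$, up to logarithms. This holds for every data set and does not require the posterior to be close to a Gaussian.
\end{example}

\section{Conclusion}\label{sec:concl}

For smooth log-concave targets in the range \eqref{eq:range}, the affine invariant $J$ determines, up to logarithms, how much a random walk MH run reveals about the mean of a bounded function in the worst case. The path average attains this order when the proposal covariance is proportional to that of the target. Convexity forces $J$ to grow at most like $d\sqrt\kappa$, up to a logarithm. For $\kappa\le d^2$ and a warm start, preconditioning therefore improves the known dependence on $\kappa$ for both the random walk and MALA.

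We made no attempt to optimize the powers of the logarithms. Our results leave open whether $\kappa^{3/4}$ is the right order for preconditioned MALA, and whether some other method based on function values needs fewer than $d\sqrt\kappa$ evaluations per effective sample.

\appendix
\section{Computation of the Preconditioner}\label{sec:app}

We show that an admissible matrix can be found at a cost which is also proportional to $\sqrt\kappa$. Estimating covariances along a sequence of intermediate measures is a standard device in the rounding of convex bodies \cite{JLLV21}; for the oracle complexity of that problem see \cite{LPST26}. Here the sequence is a path of the stochastic localization, traversed backwards. Starting points are supplied by the following result.

\begin{proposition}[{\cite[Theorem~49 and the subsequent remarks]{ALPW24}}]\label{prop:alpw}
Let $U\in C^2(\R^d)$ have minimizer $x_*$ and satisfy $mI\preceq\nabla^2U\preceq LI$ with $m>0$. Consider the random walk MH algorithm for the density proportional to $e^{-U}$, with $C=I$, $s^2=1/(2Ld)$ and initial distribution $\mathcal N(x_*,I/L)$. For $\delta\in(0,1)$ it is within total variation distance $\delta$ of its target after $\mathcal O\big(\frac{Ld}m\log\frac{Ld}{m\delta}\big)$ steps.
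\end{proposition}

\begin{theorem}\label{thm:cost}
Let $V\in C^2(\R^d)$ satisfy $\nabla V(0)=0$ and $I\preceq\nabla^2V\preceq\kappa I$ with a known $\kappa\le d^2$. There is a randomized algorithm which uses $\mathcal O(d^2\sqrt\kappa\log^{11}d)$ values of $\rho$ and returns an admissible matrix with probability at least $0.99$. Consequently, for $f\in L^4(\mu)$ and $\varepsilon\in(0,1]$, a total of
\[
 \mathcal O\big(d\sqrt\kappa\,(d+\varepsilon^{-2})\log^{11}(d/\varepsilon)\big)
\]
values of $\rho$ and $f$ suffices to approximate $\E_\mu(f)$ within $\varepsilon\norm{f-\E_\mu(f)}_4$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
Fix a large constant $a$, and call an event likely if it fails with probability at most $d^{-a}$. The constants in this proof may depend on $a$. We first pretend that a few exact samples are available.

\textbf{The intermediate measures.} Draw $X\sim\mu$ and generate $\theta_t=tX+W_t'$. The potential $V_t$ of the measure $\mu_t$ in \eqref{eq:sl} can be evaluated with one value of $\rho$, and $(1+t)I\preceq\nabla^2V_t\preceq(\kappa+t)I$. Thus $\mu_t$ satisfies Assumption~\ref{ass} with the same $\kappa$. By \eqref{eq:BL} and Lemma~\ref{lem:score},
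\[
 (\kappa+t)^{-1}I\preceq\Sigma_t\preceq(1+t)^{-1}I.
\]
Let $t_0=0$ and $t_{j+1}=t_j+c(1+t_j)/(a\log^2d)$, and stop at the first index $m$ with $t_m\ge\kappa$. Then $m$ is at most a universal multiple of $a\log^3d$. For each $j$, Lemma~\ref{lem:stable} applied to $\mu_{t_j}$ shows that the relation $\frac12\Sigma_{t_j}\preceq\Sigma_{t_{j+1}}\preceq2\Sigma_{t_j}$ is likely. We construct matrices $C_m,\dots,C_0$ such that
\begin{equation}\label{eq:inv}
 \tfrac12\Sigma_{t_j}\preceq C_j\preceq2\Sigma_{t_j}.
\end{equation}
For $j=m$ we can take $C_m=I/(1+t_m)$.

\textbf{One stage.} If the two preceding relations hold for $\Sigma_{t_{j+1}}$ and $C_{j+1}$, then $C_{j+1}$ is admissible for $\mu_{t_j}$. Condition on everything generated so far and draw a fresh point $Z\sim\mu_{t_j}$. From $Z$ run $2N$ conditionally independent lazy random walk MH chains with target $\mu_{t_j}$ and matrix $C_{j+1}$. Denote their endpoints by $Z_1,\dots,Z_{2N}$ and put
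\[
 \Delta_i=\frac{Z_{2i}-Z_{2i-1}}{\sqrt2},\qquad C_j=\frac1N\sum_{i=1}^N\Delta_i\Delta_i^\top.
\]
We use $s^2=c/(d\sqrt\kappa\log^3d)$ and $\mathcal O(d\sqrt\kappa\log^5d)$ steps. By Theorem~\ref{thm:sqrt}, this allows us to apply \eqref{eq:lazy} with $q$ a large multiple of $\log d$, and to make the factor there smaller than any prescribed power of $1/d$.

For the analysis choose coordinates in which $\mu_{t_j}$ is isotropic. The functions $x_i$ and $x_ix_{i'}$ then have bounded $L^4$-norms. Applying \eqref{eq:lazy} and Markov's inequality to them, we see that it is likely that $\E[\Delta_1\Delta_1^\top\mid Z]$, which is the conditional covariance of $Z_1$, lies within $0.1$ of $I$ in operator norm.

Each $Z_i$ has the distribution $\mu_{t_j}$. For a suitable $B=\mathcal O(d\log^2d)$, the exponential tail bound therefore makes $\E[|\Delta_1|^2\mathbf 1\{|\Delta_1|^2>B\}]$ smaller than any prescribed power of $1/d$. Hence it is likely that $|\Delta_i|^2\le B$ for all $i\le N$. It is also likely that the truncated matrices $\Delta_i\Delta_i^\top\mathbf 1\{|\Delta_i|^2\le B\}$ have conditional mean between $0.8I$ and $1.2I$. They are independent given $Z$ and have norm at most $B$. By the matrix Chernoff inequality \cite[Theorem~1.1]{Tr12}, their average lies between $\frac12I$ and $2I$ with conditional probability at least $1-2de^{-cN/B}$. So \eqref{eq:inv} is likely for a suitable $N=\mathcal O(d\log^3d)$.

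All stages together use $\mathcal O(d^2\sqrt\kappa\log^{11}d)$ values of $\rho$. The total failure probability is at most a universal multiple of $a\,d^{-a}\log^3d$, which is as small as we wish for large $a$. The output $C_0$ is admissible for $\mu$.

\textbf{The exact samples.} We replace $X$ and the $m$ points $Z$ by outputs of Proposition~\ref{prop:alpw} with $\delta=d^{-a}$. This requires the minimizer of $V_{t_j}$. Its norm is at most $|\theta_{t_j}|/(1+t_j)$. Since $\E|X|^2\le\E\langle\nabla V(X),X\rangle=d$, it is likely that this norm is bounded by a power of $d$. Gradient descent with finite differences then locates the minimizer within any prescribed power of $1/d$ using $\mathcal O(\kappa d\log d)$ values. The resulting change of the initial Gaussian is at most $d^{-a}$ in total variation. Thus each replacement costs $\mathcal O(\kappa d\log d)$ values and adds at most $3d^{-a}$ to the failure probability. As $\kappa d\le d^2\sqrt\kappa$, the first claim follows.

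For the second claim, draw one more starting point from Proposition~\ref{prop:alpw} with $\delta=0.01$ and run the random walk with $C=C_0$. By Corollary~\ref{cor:mse} with $M=1$ and Chebyshev's inequality, $n=\mathcal O(d\sqrt\kappa\,\varepsilon^{-2}\log^4(d/\varepsilon))$ steps suffice.
\end{proof}

\begin{remark}
The experiments in \cite{RS20} estimate the whole mean vector. Applying Corollary~\ref{cor:mse} to the $d$ coordinates of $\Sigma^{-1/2}x$ shows that, under the assumptions of Theorem~\ref{thm:cost}, this vector is obtained within $\varepsilon$ in the norm $|\Sigma^{-1/2}\cdot|$ with probability $0.9$ from $d^2\sqrt\kappa\,\varepsilon^{-2}$ values, up to logarithms. For this task the computation of $C$ is absorbed by the logarithmic factors for every $\varepsilon\le1$.
\end{remark}

\end{document}
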